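\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}

\title{Trading Effort for Correlation in Multi-Agent MDPs\\ with Kullback-Leibler Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much control effort is needed to replace correlation in multi-agent Markov Decision Processes (MDPs) with Kullback-Leibler (KL) control cost. The optimal joint policy is a Boltzmann distribution, which agents who randomize independently cannot execute in general. We define the \emph{exchange rate} $\K$ as the smallest factor by which their effort must be made cheaper for them to match the joint optimum under every state cost. We show that $\K$ is governed by one generalized eigenvalue $\kappa$ of the uncontrolled dynamics. For $n$ agents whose smallest positive joint transition probability is $p$, and with $B=p^{-(1-1/n)}$,
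\[
\kappa\;\le\;\K\;\le\;O\big(n\ln(e/p)\big)\cdot\max\big\{B\kappa,\ \sqrt{B}\,\kappa^{3/2}\big\}.
\]
An explicit scheme achieves the upper bound. For fixed $n$, the bound is tight in both parameters up to the logarithm, and the exponent $3/2$ cannot be lowered. When the uncontrolled agents follow separate irreducible Markov chains, $\K$ is finite exactly when at most one agent has a singular transition matrix. For the Stag-Hare game, $\K$ is bounded independently of the size of the grid.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two hunters walk on a grid in the Stag-Hare game with KL control cost \cite{kappen2012,nakhleh2024}. Left alone, each performs a lazy random walk. They share a cost that depends on both positions, and they pay the KL divergence from the random walks for any change in their motion. The optimal policy draws the next \emph{pair} of positions from a Boltzmann distribution \cite{todorov2006,todorov2009}. Nakhleh, Eksin and Ekin \cite{nakhleh2024} let each hunter compute this distribution and move according to its own marginal. If the hunters have only private randomness, the pair then follows the product of the marginals, which is a different policy. In an ordinary multi-agent MDP the difficulty is absent, because some optimal policy is deterministic. With a KL cost, the optimal policy randomizes and correlation lowers the cost.

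We ask whether independent agents can make up for the missing correlation by working harder. The \emph{exchange rate} $\K$ is the smallest number such that independent agents who pay $1/\K$ per unit of KL divergence do as well as a coordinator who pays $1$, whatever the state cost. It is not clear that any finite number works. Suppose that two agents each flip a fair coin and are fined a small amount $\varepsilon$ for a mismatch. A coordinator gains order $\varepsilon^2$ by correlating the coins slightly. Independent agents gain nothing at any fixed price of effort, once $\varepsilon$ is small enough. Over several steps, however, an agent can react to its partner's current position, which carries information about the next one. The question is when this suffices, and at what price.

For infinitesimal state costs the problem is quadratic, and the answer is a generalized eigenvalue $\kappa$. Our main result is that $\kappa$ also controls the answer for arbitrary state costs, including those that act as hard constraints or drive the system far from its uncontrolled behavior (Theorem~\ref{thm:main}). The number of states and the discount factor enter the bound only through $\kappa$. The proof is constructive. Executing the Boltzmann marginals gives no finite guarantee (Remark~\ref{rem:marginals}), so we replace that step by one that prunes dangerous moves and tilts the law of a single agent. The resulting bound grows like $\kappa^{3/2}$, and a matching construction shows that this growth is necessary (Theorem~\ref{thm:tight}).

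We then consider agents whose uncontrolled motions are separate Markov chains, as in the Stag-Hare game. Here $\K$ is finite if and only if at most one agent's transition matrix is singular. From a stationary start, $\kappa$ is an explicit function of the smallest singular values, and $\K$ grows only linearly in $\kappa$ (Theorem~\ref{thm:decoupled}). Finally, the hunters of \cite{nakhleh2024}, who stay in place with probability $0.9$, have an exchange rate bounded uniformly over all grids and starting positions. If they stayed with probability $1/2$, it would be infinite (Section~\ref{sec:stag}).

\section{Related Work and Contributions}\label{sec:related}

\subsection{Multi-Agent KL Control}
MDPs with KL control cost were introduced in \cite{todorov2006,todorov2009}, and multi-agent instances were solved by approximate inference in \cite{kappen2012}. For diffusions with independent noises \cite{wiegerinck2006}, the control is a drift and the agents need no correlated randomization. In discrete time, both \cite{wan2021} and \cite{nakhleh2024} obtain an agent's policy by marginalizing a joint Boltzmann policy. The convergence analysis in \cite{nakhleh2024} treats the rollouts as samples of the joint policy, which is appropriate when the agents can correlate their draws. We use the same cost model, and give guarantees for agents who cannot.

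\subsection{The Loss From Independent Execution}
Separations between independent and dependent policies in cooperative reinforcement learning are given in \cite{gupta2026}. In the entropy-regularized setting, \cite{lee2026} shows that a product Boltzmann policy loses at most $4\delta$ in one-step soft value when the $Q$-function is uniformly within $\delta$ of an additive function. The one-step problem is an instance of the naive mean-field approximation, whose additive error is bounded by the complexity or the norm of the interaction in \cite{eldan2018,jain2018}. Distributed control of diffusions is near-optimal under weak interaction \cite{jackson2023}, and the KL projection of a given multivariate chain onto product chains is studied in \cite{choi2024}. The approximation guarantees in these works are additive and deteriorate as the interaction grows. Ours have no additive error and make no assumption on the state cost. In return, we give the weaker system a cheaper resource, an idea from competitive analysis and selfish routing \cite{sleator1985,roughgarden2002}. We know of no earlier bound of this type for KL control.

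The proofs use the H\'ajek projection \cite{hajek1968}, the performance difference identity \cite{kakade2002}, and the Donsker-Varadhan comparison of entropy with a Dirichlet form \cite{donsker1975}. Deriving an entropic inequality from a variance inequality is in the spirit of \cite{bobkov1997}, and testing a spectral inequality on a function twisted by a slowly varying phase goes back at least to \cite{lieb1961}.

\section{Multi-Agent MDPs With Independent KL Control}\label{sec:model}

There are $n\ge2$ agents, a finite joint state space $\St=\St_1\times\dots\times\St_n$, a discount factor $\gamma\in(0,1)$, a state cost $C:\St\to\mathbb R$, and an initial distribution $\rho$ with $\rho_{\min}:=\min_s\rho(s)>0$. Every agent observes the joint state. We write $s$ for the current state, $y$ for the next one, $D(\cdot\|\cdot)$ for the KL divergence, and $\mu f=\sum_s\mu(s)f(s)$.

\subsection{Joint and Product Policies}

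\begin{assumption}\label{ass:product}
The uncontrolled transition probabilities factor as $P_0(y|s)=\prod_{i=1}^nP_{i,0}(y_i|s)$.
\end{assumption}

This is the model of \cite{nakhleh2024} without the requirement that the agents be homogeneous. Let $P_s=P_0(\cdot|s)$, and let $\E_s$ and $\Var_s$ refer to $y\sim P_s$. Let $p$ be the smallest positive entry of $P_0$, and set
\[
B:=p^{-(1-1/n)},\qquad \Lambda:=\ln(e/p).
\]
For two agents who each choose uniformly among $N$ moves, $B=N$.

A \emph{joint policy} $\pi$ assigns to each state a distribution $\pi_s\ll P_s$. It is a \emph{product policy} if every $\pi_s$ is a product measure. Its occupancy measure and its effort are
\[
\mu^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho\pi^t=(1-\gamma)\rho+\gamma\mu^\pi\pi,
\qquad
J^\pi:=\sum_s\mu^\pi(s)D(\pi_s\|P_s).
\]
We write $d:=\mu^{P_0}$ for the uncontrolled occupancy measure.

\subsection{The Price of Effort and the Bellman Operators}
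Let $V_K^\pi$ be the discounted value of $\pi$ for the one-step cost $C(s)+K\,D(\pi_s\|P_s)$. We call $K$ the price of effort. Let $V_K^*$ be the minimum of $V_K^\pi$ over joint policies, and let $V^\otimes$ be the minimum of $V_1^\pi$ over product policies. For $h:\St\to\mathbb R$, define
\begin{align*}
F_Kh(s)&:=\min_{\nu}\big\{\nu h+K\,D(\nu\|P_s)\big\}=-K\ln\E_se^{-h/K},\\
F^\otimes h(s)&:=\min_{\nu\text{ product}}\big\{\nu h+D(\nu\|P_s)\big\}.
\end{align*}
The first minimum is attained by the Boltzmann distribution $\nu\propto P_se^{-h/K}$. By standard dynamic programming, $V_K^*$ and $V^\otimes$ are the unique solutions of $V=C+F_K(\gamma V)$ and $V=C+F^\otimes(\gamma V)$, respectively. We have $(1-\gamma)\rho V_K^\pi=\mu^\pi C+KJ^\pi$. The equation for $\mu^\pi$ then gives, for any $V$ and $h=\gamma V$,
\begin{equation}\label{eq:pd}
(1-\gamma)\,\rho(V_K^\pi-V)=\mu^\pi(C+\pi h-V)+KJ^\pi .
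\end{equation}

\subsection{The Exchange Rate}

\begin{definition}
A price $K\ge1$ is \emph{sufficient} if $\rho V^\otimes\le\rho V_K^*$ for every state cost $C$. The \emph{exchange rate} $\K=\K(P_0,\rho,\gamma)$ is the least sufficient price, and $\K=\infty$ if there is none.
\end{definition}

Since $V_K^*$ is continuous and nondecreasing in $K$, the sufficient prices form the interval $[\K,\infty)$. Rescaling $C$ gives the formulation in Section~\ref{sec:intro}, with prices $1/\K$ and $1$.

\begin{remark}
If $\K<\infty$, independent agents can reproduce the occupancy of any joint policy $\pi$. More precisely, some lottery over product policies, drawn once before play, has mean occupancy exactly $\mu^\pi$ and mean effort at most $\K J^\pi$. Otherwise, the point $(\mu^\pi,\K J^\pi)$ lies outside the closed convex set $\operatorname{conv}\{(\mu^\nu,J^\nu):\nu\text{ product}\}+\{0\}\times[0,\infty)$. Strict separation gives $C$ and $\tau\ge0$ with $\mu^\pi C+\tau\K J^\pi<\min_\nu(\mu^\nu C+\tau J^\nu)$. Increasing $\tau$ slightly and dividing by it contradicts the sufficiency of $\K$.
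\end{remark}

\begin{remark}\label{rem:marginals}
No price would be sufficient if the agents had to execute the product $\bar\pi$ of the marginals of the optimal joint policy at price $1$. Suppose that the support of some $P_{s_0}$ contains states $a,b$ that differ in at least two coordinates. Take $h=M\mathbf 1_{\St\setminus\{a,b\}}$ and $C=h/\gamma-F_1h$, so that $V_1^*=h/\gamma$. By \eqref{eq:pd}, $(1-\gamma)\rho(V_1^{\bar\pi}-V_1^*)$ is the $\mu^{\bar\pi}$-average of the nonnegative terms $\bar\pi_sh+D(\bar\pi_s\|P_s)-F_1h(s)$. As $M\to\infty$, the mass of $\bar\pi_{s_0}$ outside $\{a,b\}$ has a positive limit, whereas $F_1h(s_0)\le\Lambda$. Since $\mu^{\bar\pi}(s_0)\ge(1-\gamma)\rho_{\min}$, we get $\rho(V_1^{\bar\pi}-V_1^*)\to\infty$. In contrast, $V_K^*-V_1^*\le K\Lambda/(1-\gamma)$ for every $M$.
\end{remark}

The part of the variance of $g$ that agents can see one at a time is
\[
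\Var^{(1)}_sg:=\sum_{i=1}^n\Var_s\big(\E_s[g\,|\,y_i]\big).
\]
By Assumption~\ref{ass:product}, the centered functions of $y_1,\dots,y_n$ form $n$ orthogonal subspaces of $L^2(P_s)$. The quantity $\Var_s^{(1)}g$ is the squared norm of the projection of $g$ on their sum, so $\Var^{(1)}_sg\le\Var_sg$. For real or complex functions $g(s,y)$, define seminorms $[g]_1\le[g]\le\|g\|$ by
\[
[g]_1^2:=\sum_sd(s)\Var^{(1)}_sg,\qquad [g]^2:=\sum_sd(s)\Var_sg,\qquad \|g\|^2:=\sum_sd(s)\E_s|g|^2 .
\]
Let $\kappa$ be the least number in $[1,\infty)$ such that
\begin{equation}\label{eq:kappa}
[h]^2\le\kappa\,[h]_1^2\qquad\text{for every function $h=h(y)$ of the next state alone,}
\end{equation}
with $\kappa=\infty$ if there is none. Computing $\kappa$ is a generalized eigenvalue problem for two $|\St|\times|\St|$ matrices. Separating real and imaginary parts shows that real and complex $h$ give the same constant.

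\section{KL Controlled Prune-and-Tilt Iteration \texttt{KLC-PTI}}\label{sec:scheme}

\subsection{The Scheme Description}

Fix a threshold $L\ge48\Lambda B$. Given $h:\St\to\mathbb R$ and a state $s$, let $Y:=h-\min_{\operatorname{supp}P_s}h$, a nonnegative function on the support of $P_s$. Call $s$ \emph{steep} if $\E_s\min\{Y,L\}\ge4\Lambda$. Split $Y=Y^\flat+Y^\sharp$, where
\[
Y^\flat:=\begin{cases}0&\text{if $s$ is steep,}\\ Y\,\mathbf 1\{Y\le L\}&\text{otherwise,}\end{cases}
\qquad m:=\E_sY^\flat,\qquad X:=Y^\flat-m,\qquad X_i:=\E_s[X\,|\,y_i].
\]
These quantities depend on $s$. In both cases $0\le m\le4\Lambda$ and $|X|\le L$. Define a product measure $\nu_s[h]$ as follows, with ties broken by a fixed rule. At a steep state, the agents move deterministically to a minimizer of $Y$. At any other state they take two steps.
\begin{itemize}
\item \emph{Tilt.} An agent $i$ that maximizes $\E_sX_i^2$ multiplies its uncontrolled probabilities by $1-X_i/(2L)$. The other agents keep theirs.
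\item \emph{Prune.} For each $y$ in the support with $Y(y)>L$, an agent $j$ that minimizes $P_{j,0}(y_j|s)$ deletes its move $y_j$. Each agent then renormalizes.
\end{itemize}
The proof of Lemma~\ref{lem:local} shows that no agent deletes all of its moves. Put $\widehat Fh(s):=\nu_s[h]h+D(\nu_s[h]\,\|\,P_s)$. Starting from $\pi_0=P_0$ and the constant $V_0=\max C/(1-\gamma)$, every agent computes
\begin{equation}\label{eq:scheme}
\texttt{KLC-PTI}\quad
\begin{cases}
V_{t+1}(s)=\min\big\{V_t(s),\ C(s)+\widehat F(\gamma V_t)(s)\big\},\\[2pt]
\pi_{t+1,s}=\nu_s[\gamma V_t]\ \text{ if }V_{t+1}(s)<V_t(s),\qquad \pi_{t+1,s}=\pi_{t,s}\ \text{ otherwise.}
\end{cases}
\end{equation}
The scheme uses the known $P_0$ and exact expectations. It does not need $\kappa$, and it never solves the nonconvex problem that defines $F^\otimes$. The next lemma compares one step of the scheme with one step of a coordinator who pays price $K$.

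\begin{lemma}\label{lem:local}
Let $K\ge L$ and $R_s:=\E_s\min\{Y^\sharp,K\}$. For every $h$ and $s$,
\[
F_Kh(s)-\widehat Fh(s)\ \ge\ \frac{R_s}4+\frac{\Var_s^{(1)}X}{4nL}-\frac{\Var_sX}K .
\]
\end{lemma}

\begin{proof}
We may replace $h$ by $Y$, and we drop the subscript $s$. Since $-\ln x\ge1-x$,
\[
F_KY-m\ \ge\ K\,\E\big[1-e^{-X/K}\big]+K\,\E\big[e^{-X/K}(1-e^{-Y^\sharp/K})\big].
\]
In the first term, use $e^{-x}\le1-x+x^2$ for $|x|\le1$. In the second, $X=-m\le0$ wherever $Y^\sharp>0$, and $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$. Thus $F_KY\ge m-\Var X/K+R/2$, and it remains to show that
\begin{equation}\label{eq:localupper}
\widehat FY\le m+\frac R4-\frac{\Var^{(1)}X}{4nL}.
\end{equation}
At a steep state, $m=X=0$ and $\widehat FY\le\ln(1/p)\le R/4$, as required.

At any other state, let $b=P(Y>L)$, so that $Lb\le\min\{R,4\Lambda\}$. The move deleted on account of $y$ has uncontrolled probability at most $P(y)^{1/n}\le BP(y)$. The tilted measure $\tilde\nu=(1-X_i/(2L))P$ has density in $[\frac12,\frac32]$. Hence the $\tilde\nu$-probability $\delta$ that some agent uses a deleted move satisfies
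\[
\delta\le\tfrac32Bb\le\min\Big\{\frac{R}{32\Lambda},\ \frac18\Big\}.
\]
The measure $\nu=\nu_s[h]$ is $\tilde\nu$ conditioned on the complementary event. So $\nu\le\tilde\nu/(1-\delta)$, and $Y=Y^\flat$ on the support of $\nu$. Since $\tilde\nu Y^\flat=m-\E X_i^2/(2L)\le4\Lambda$,
\[
\nu Y\le m-\frac{\E X_i^2}{2L}+\frac{4\Lambda\delta}{1-\delta}.
\]
By Jensen's inequality,
\[
D(\nu\|P)\le\ln\E\Big(\frac{d\nu}{dP}\Big)^2\le\ln\frac{1+\E X_i^2/(4L^2)}{(1-\delta)^2}\le\frac{\E X_i^2}{4L}+\frac{2\delta}{1-\delta}.
\]
Adding the two bounds gives \eqref{eq:localupper}, because $6\Lambda\delta/(1-\delta)\le\frac3{14}R$ and $\E X_i^2\ge\frac1n\Var^{(1)}X$.
\end{proof}

\subsection{Performance Guarantee}

Our main result bounds the exchange rate from both sides in terms of $\kappa$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, under Assumption~\ref{ass:product},
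\[
\kappa\ \le\ \K\ \le\ \overline K:=c_0\,n\Lambda\max\big\{B\kappa,\ \sqrt B\,\kappa^{3/2}\big\}.
\]
In particular, $\K$ is finite if and only if $\kappa$ is. In that case, for every $C$, the product policies of \texttt{KLC-PTI} with $L=48\Lambda B$ satisfy
\begin{equation}\label{eq:rate}
\rho V_1^{\pi_t}\ \le\ \rho V^*_{\overline K}+\big(1-(1-\gamma)\rho_{\min}\big)^t\ \frac{\max C-\min C}{1-\gamma}.
\end{equation}
\end{theorem}

The proof gives $c_0=115200$, which we have not optimized. The right side of Lemma~\ref{lem:local} can be negative at a given state, so it must be averaged over the coordinator's occupancy measure. Inequality \eqref{eq:kappa} does not apply directly, for two reasons. It averages over $d$, which can be very different from that occupancy measure. It also concerns a single function of $y$, whereas the truncation $X$ depends on $s$. We will deal with both problems through one complex test function, whose modulus carries the change of measure and whose phase carries $h$.

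We first need the modulus to vary slowly when the effort is small. This is a discounted form of a classical estimate \cite{donsker1975}.

\begin{lemma}\label{lem:dv}
For a joint policy $\pi$, the function $u=\sqrt{\mu^\pi/d}$ satisfies $\|u(y)-u(s)\|^2\le2J^\pi$.
\end{lemma}

\begin{proof}
Write $\mu=\mu^\pi$. The formula for $F_1$ gives $D(\pi_s\|P_s)\ge\pi_s\ln u-\ln P_su$. Average over $\mu$ and use $\gamma\mu\pi=\mu-(1-\gamma)\rho$ to get
\[
\gamma J^\pi\ge\gamma\,\mu\ln\frac u{P_0u}+(1-\gamma)(\mu-\rho)\ln u
\ge\gamma\big(1-d(uP_0u)\big)+\frac{1-\gamma}2\big(1-\rho u^2\big).
\]
The second inequality uses $-\ln x\ge1-x$ twice, and $\mu\ln u=\frac12D(\mu\|d)\ge0$. Since $d(u^2)=1$ and $\gamma\,dP_0u^2=1-(1-\gamma)\rho u^2$, the right side equals $\frac\gamma2\|u(y)-u(s)\|^2$.
\end{proof}

Given $L$, $K$, a function $h$ and a joint policy $\pi$, denote the averages of the terms in Lemma~\ref{lem:local} by
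\[
v:=\sum_s\mu^\pi(s)\Var_sX,\qquad v_1:=\sum_s\mu^\pi(s)\Var^{(1)}_sX,\qquad r:=\sum_s\mu^\pi(s)R_s .
\]

\begin{proposition}\label{prop:twist}
Let $\kappa<\infty$, $H=\max\{L,\,8\sqrt{n\kappa\Lambda L}\}$ and $K\ge2H$. For every $h$ and $\pi$,
\[
v\le300\,\kappa\,\big(v_1+Hr+H^2J^\pi\big).
\]
\end{proposition}

\begin{proof}
Let $\theta=1/H$, and take $u$ from Lemma~\ref{lem:dv}. Define
\[
g(s,y)=u(s)e^{\mathrm i\theta h(y)},\qquad g'(y)=u(y)e^{\mathrm i\theta h(y)}.
\]
The lemma gives $\|g-g'\|\le\sqrt{2J^\pi}$. Applying \eqref{eq:kappa} to $g'$ and using $\kappa\ge1$, we obtain
\begin{equation}\label{eq:twist}
[g]\le\sqrt\kappa\,\big([g]_1+2\sqrt{2J^\pi}\big).
\end{equation}
Here $[g]^2$ and $[g]_1^2$ are the $\mu^\pi$-averages of $\Var_se^{\mathrm i\theta h}$ and $\Var_s^{(1)}e^{\mathrm i\theta h}$.

At a state $s$, the function $e^{\mathrm i\theta h}$ is a constant of modulus one times $1+\mathrm i\theta X+\xi+\zeta$, where
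\[
\xi=e^{\mathrm i\theta X}-1-\mathrm i\theta X,\qquad \zeta=e^{\mathrm i\theta X}\big(e^{\mathrm i\theta Y^\sharp}-1\big).
\]
Since $\theta L\le1$ and $\theta K\ge2$,
\[
|\xi|\le\tfrac12\theta^2X^2\le\tfrac12\theta|X|,\qquad |\zeta|^2\le\min\{\theta Y^\sharp,2\}^2\le2\theta\min\{Y^\sharp,K\}.
\]
The triangle inequality now gives
\begin{equation}\label{eq:glower}
[g]\ge\tfrac12\theta\sqrt v-\sqrt{2\theta r}.
\end{equation}

To bound $[g]_1$ we need a finer estimate of $\xi$. Let $Z_i=\E_s[X^2|y_i]$. From $X\ge-m$ and $|X|\le L$ we get $X^2\le L(X+2m)$, and so $Z_i\le L(X_i+2m)$. Multiplying by $Z_i$ gives $Z_i^2\le\frac12Z_i^2+\frac12L^2X_i^2+2LmZ_i$. Hence
\[
\E_sZ_i^2\le L^2\,\E_sX_i^2+16\Lambda L\Var_sX .
\]
By the choice of $H$,
\[
\Var_s^{(1)}\xi\le\frac{\theta^4}4\sum_i\E_sZ_i^2\le\frac{\theta^2}4\Var_s^{(1)}X+\frac{\theta^2}{16\kappa}\Var_sX .
\]
It follows that
\begin{equation}\label{eq:gupper}
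[g]_1\le\tfrac32\theta\sqrt{v_1}+\frac{\theta\sqrt v}{4\sqrt\kappa}+\sqrt{2\theta r}.
\end{equation}
Substitute \eqref{eq:glower} and \eqref{eq:gupper} in \eqref{eq:twist}, collect the terms in $\sqrt v$, and multiply by $4H$:
\[
\sqrt v\le\sqrt\kappa\,\Big(6\sqrt{v_1}+8\sqrt{2Hr}+8H\sqrt{2J^\pi}\Big).
\]
The Cauchy-Schwarz inequality completes the proof, since $36+128+128\le300$.
\end{proof}

Any estimate of this form yields a sufficient price. We state this separately because it is used again in Section~\ref{sec:decoupled}.

\begin{lemma}\label{lem:reduction}
Let $L\ge48\Lambda B$, $A\ge1$, $H\ge1$ and $K=4A\max\{nL,H\}$. Suppose that $v\le A(v_1+Hr+H^2J^\pi)$ for every $h$ and $\pi$. Then every price $\overline K\ge2K$ is sufficient and satisfies \eqref{eq:rate}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local} and the hypothesis,
\[
\mu^\pi\big(\widehat Fh-F_Kh\big)\le\frac vK-\frac{v_1}{4nL}-\frac r4\le\frac{AH^2}KJ^\pi\le KJ^\pi .
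\]
Since $F_Kh(s)\le\pi_sh+K\,D(\pi_s\|P_s)$, we get $\mu^\pi\widehat Fh\le\mu^\pi\pi h+\overline KJ^\pi$ for every $h$ and $\pi$.

Let $\pi$ be optimal at price $\overline K$, let $h=\gamma V_t$, and put $e_t=\rho(V_t-V^*_{\overline K})$. By \eqref{eq:pd}, \eqref{eq:scheme} and $V_{t+1}\le V_t$,
\[
(1-\gamma)e_t\le\mu^\pi\big(V_t-C-\widehat Fh\big)\le\mu^\pi(V_t-V_{t+1})\le\frac{e_t-e_{t+1}}{\rho_{\min}} .
\]
Thus $e_{t+1}\le(1-(1-\gamma)\rho_{\min})e_t$, and $e_0\le(\max C-\min C)/(1-\gamma)$.

Let $\mathcal T^{\pi_t}$ be the evaluation operator of $\pi_t$ at price $1$. We have $\mathcal T^{\pi_0}V_0\le V_0$. If $\mathcal T^{\pi_t}V_t\le V_t$, then \eqref{eq:scheme} and monotonicity give $\mathcal T^{\pi_{t+1}}V_{t+1}\le\mathcal T^{\pi_{t+1}}V_t\le V_{t+1}$. Hence $V^\otimes\le V_1^{\pi_t}\le V_t$ for all $t$. This proves \eqref{eq:rate}, and sufficiency follows as $t\to\infty$.
\end{proof}

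\begin{proof}[Proof (Theorem~\ref{thm:main})]
For the upper bound, assume $\kappa<\infty$ and take $L=48\Lambda B$. By Proposition~\ref{prop:twist}, Lemma~\ref{lem:reduction} applies with $A=300\kappa$, and
\[
2K=2400\,\kappa\Lambda\max\big\{48nB,\ 8\sqrt{48n\kappa B}\big\}\le115200\,n\Lambda\max\big\{B\kappa,\sqrt B\,\kappa^{3/2}\big\}.
\]

For the lower bound, let $K$ be sufficient and let $h$ be arbitrary. The cost $C=h/\gamma-F^\otimes h$ has $V^\otimes=h/\gamma$. Apply \eqref{eq:pd} to the policy $\pi_s\propto P_se^{-h/K}$. Since $\rho V_K^\pi\ge\rho V_K^*\ge\rho V^\otimes$,
\begin{equation}\label{eq:necessary}
\mu^\pi\big(F_Kh-F^\otimes h\big)\ge0 .
\end{equation}
Now replace $h$ by $\varepsilon h$ and let $\varepsilon\downarrow0$. Then $\mu^\pi\to d$, and
\[
F_K(\varepsilon h)(s)=\varepsilon P_sh-\frac{\varepsilon^2}{2K}\Var_sh+O(\varepsilon^3).
\]
A minimizer $\nu$ in $F^\otimes(\varepsilon h)(s)$ satisfies $D(\nu\|P_s)\le\varepsilon(P_s-\nu)h$, so it is within $O(\varepsilon)$ of $P_s$ by Pinsker's inequality. We may therefore restrict to product measures whose factors have densities $1+\varepsilon f_i(y_i)$, with $f_i$ centered and uniformly bounded. Their objective is $\varepsilon P_sh+\varepsilon^2\sum_i\E_s[f_ih+f_i^2/2]+O(\varepsilon^3)$. The quadratic term is minimized by $f_i=P_sh-\E_s[h|y_i]$, which gives
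\[
F^\otimes(\varepsilon h)(s)=\varepsilon P_sh-\frac{\varepsilon^2}2\Var_s^{(1)}h+O(\varepsilon^3).
\]
So \eqref{eq:necessary} implies $[h]^2\le K[h]_1^2$ for every $h$, that is, $K\ge\kappa$.
\end{proof}

\subsection{Tightness}

Neither term in the upper bound can be improved by more than a factor of order $\Lambda$, for any fixed number of agents.

\begin{theorem}\label{thm:tight}
For each $n\ge2$ there is a constant $c_n$ with the following property. For every even $N\ge4$, every real $k\ge4$ and every $\gamma\in(0,1)$, there is an $n$-agent model with $p=N^{-n}$ for which
\[
\kappa\le c_nk\qquad\text{and}\qquad \K\ge\frac1{18n^2}\max\big\{Bk,\ \sqrt B\,k^{3/2}\big\}.
\]
\end{theorem}

The construction is a ladder of levels. At typical states, a coordinator is sensitive to the slope of a function along the ladder, while a single agent is sensitive only to its curvature. One rarely visited link compares the two ends. The large difference across that link counts quadratically in $\kappa$, but agents can profit from it only linearly.

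\begin{proof}
\emph{The model.} Here $B=N^{n-1}\ge4$. If $k\le B$, let $\ell=2$ and let $\tau$ be the identity on $[N]=\{1,\dots,N\}$. If $k>B$, let $\ell=\lceil\sqrt{k/B}\,\rceil$, and let $\tau$ fix the first half of $[N]$ pointwise and permute the second half cyclically. On $[N]^n$ define
\[
T=\{(x,x,\dots,x):x\in[N]\},\qquad T'=\{(\tau x,x,\dots,x):x\in[N]\},\qquad w=\mathbf 1_T+\mathbf 1_{T'} .
\]
Every agent's sub-state space consists of the letters introduced below. Certain joint states are \emph{sources}. Each source has a weight and has the form $(\alpha,\dots,\alpha)$, with a letter $\alpha$ used nowhere else. All other joint states are absorbing and have weight $1$. The distribution $\rho$ is proportional to the weights.
\begin{itemize}
\item For $j=0,\dots,\ell$, the \emph{hub} of level $j$ is the state $(z_j,\dots,z_j)$, where $z_j$ is a new letter.
\item For $j=0,\dots,\ell-2$, \emph{block} $j$ is a copy of $[N]^n$ on $N$ new letters. Its cell $y$ has level $j+w(y)$. The block has a source of weight $1$ whose uncontrolled law is uniform on the cells.
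\item A \emph{link} of weight $W$ joins states $a,b$ that differ in every coordinate. It is the path
\[
a,\ (\lambda,a_2,\dots,a_n),\ (\lambda,b_2,a_3,\dots,a_n),\ \dots,\ (\lambda,b_2,\dots,b_n),\ b
\]
of $n+1$ steps, where $\lambda$ is a new letter. Each step has a source of weight $W$ whose uncontrolled law is uniform on the two endpoints of the step. This is a product measure, as the endpoints differ in one coordinate.
\item Each cell is joined to the hub of its level by a link of weight $N^{-n}$. Hubs $0$ and $\ell$ are joined by a \emph{long link} of weight $q=1/(B\ell k)$.
\end{itemize}
Clearly $p=N^{-n}$. No transition enters a source, so every policy has $\mu^\pi(s)=(1-\gamma)\rho(s)$ at each source. Absorbing states contribute nothing to \eqref{eq:kappa} or \eqref{eq:necessary}. In both, we may thus sum over the sources with their weights.

\emph{The bound on $\kappa$.} Fix a real $h$, and let $\mathcal E$ and $\mathcal E_1$ be the weighted sums of $\Var_sh$ and $\Var^{(1)}_sh$. The symbol $\lesssim$ hides factors that depend only on $n$. A link contributes the same amount to both sums, and this amount is at least $W(h(a)-h(b))^2/(4n+4)$. Let $h_j$ be the value of $h$ at hub $j$, and put $\bar h_j(y)=h_{j+w(y)}$ on block $j$. Taking expectations uniformly on each block, the links give
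\[
\sum_j\E(h-\bar h_j)^2\lesssim\mathcal E_1,\qquad (h_\ell-h_0)^2\lesssim B\ell k\,\mathcal E_1 .
\]
The first bound implies
\[
\mathcal E\lesssim\mathcal E_1+\sum_j\Var\bar h_j,\qquad \sum_j\Var^{(1)}\bar h_j\lesssim\mathcal E_1 .
\]
If $k\le B$, there is one block, and $\Var\bar h_0\le(h_2-h_0)^2/B\lesssim k\,\mathcal E_1$.

If $k>B$, put $\delta_j=h_{j+1}-h_j$. The values $w=2$ and $w=1$ have probabilities $1/(2B)$ and $1/B$, so $\Var\bar h_j\le2(\delta_j^2+\delta_{j+1}^2)/B$. The conditional mean $\E[\bar h_j-h_j\,|\,y_2=x]$ equals $(\delta_j+\delta_{j+1})/B$ for $x$ in the first half of $[N]$, and $2\delta_j/B$ for $x$ in the second half. Hence $\Var^{(1)}\bar h_j\ge(\delta_{j+1}-\delta_j)^2/(4B^2)$. Splitting the sequence $(\delta_j)$ into its mean and its deviation from the mean, we get
\[
\sum_j\Var\bar h_j\le\frac4B\sum_{j=0}^{\ell-1}\delta_j^2
\le\frac4B\Big(\frac{(h_\ell-h_0)^2}\ell+\ell^2\sum_{j=0}^{\ell-2}(\delta_{j+1}-\delta_j)^2\Big)
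\lesssim(k+\ell^2B)\,\mathcal E_1 .
\]
Here $\ell^2B\le4k$. So $\kappa\lesssim k$ in both cases.

\emph{The bound on $\K$.} Let $\eta=B/(6n^2)$, and let $h$ be $\eta$ times the level on hubs and cells. Extend $h$ so that it is constant along each link from a cell to its hub, and zero at all remaining states. We claim that $F^\otimes h(s)=P_sh$ at the source $s$ of every block.

Let $\phi(f)=f\ln f-f+1$. For numbers $f_1,\dots,f_n\ge0$, put $\alpha_+=\sum_i(f_i-1)_+$ and $\alpha_-=\min\{1,\sum_i(1-f_i)_+\}$. Then
\[
\prod_if_i\ge(1+\alpha_+)(1-\alpha_-)\ge1+\sum_i(f_i-1)-\alpha_+\alpha_- .
\]
Young's inequality gives $(f_i-1)_+\alpha_-\le\phi(f_i)+e^{\alpha_-}-1-\alpha_-\le\phi(f_i)+\alpha_-^2$. Also, $(1-f)_+^2\le2\phi(f)$ gives $\alpha_-^2\le2n\sum_i\phi(f_i)$. Hence $\alpha_+\alpha_-\le3n^2\sum_i\phi(f_i)$. For a product measure $\nu$ on the block, apply this with $f_i=N\nu_i(x)$ and average over $x\in[N]$. The result is
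\[
B\,\nu(T)\ge1-3n^2D(\nu\|P_s).
\]
The same bound holds for $T'$ after relabeling the moves of agent $1$. Adding the two gives $\eta\,\nu w+D(\nu\|P_s)\ge2\eta/B=\eta\,P_sw$, which proves the claim.

On the links, $h$ changes only across the last step of the long link, where it rises by $\eta\ell$. The weighted sum of the independent gains $P_sh-F^\otimes h(s)$ is therefore at most $q\eta\ell/2$.

The coordinator's gains $P_sh-F_Kh(s)$ are nonnegative. On a block, $\Var w\ge3/B-4/B^2\ge2/B$. For $K\ge2\eta$, the inequality $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$ shows that the gain at each block is at least
\[
K\ln\Big(1+\frac{\eta^2\Var w}{3K^2}\Big)\ge\frac{\eta^2}{3BK}.
\]
There are $\ell-1\ge\ell/2$ blocks. By \eqref{eq:necessary}, every sufficient $K\ge2\eta$ thus satisfies $K\ge\eta/(3Bq)=\eta\ell k/3$. This bound exceeds $2\eta$, and the sufficient prices form a half-line, so $\K\ge\eta\ell k/3=B\ell k/(18n^2)$. Finally, $\ell\ge\max\{1,\sqrt{k/B}\}$.
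\end{proof}

\section{Agents With Decoupled Dynamics}\label{sec:decoupled}

In the Stag-Hare game, the hunters interact only through the cost. For such models, $\kappa$ can be read off the individual transition matrices.

\begin{assumption}\label{ass:decoupled}
For each agent, $P_{i,0}(y_i|s)=P_i(s_i,y_i)$, where $P_i$ is an irreducible stochastic matrix on $\St_i$. Not all of these matrices are permutation matrices.
\end{assumption}

The second condition only excludes the case in which nothing can be controlled. Let $\varpi_i$ be the stationary law of $P_i$, let $\varpi=\bigotimes_i\varpi_i$, and let $\sigma_i$ be the smallest singular value of $P_i$ on $L^2(\varpi_i)$. Number the agents so that $\sigma_1\le\dots\le\sigma_n$. Then $\sigma_1<1$. We do not assume reversibility.

\begin{theorem}\label{thm:decoupled}
Suppose that Assumptions~\ref{ass:product} and~\ref{ass:decoupled} hold.
\begin{enumerate}
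\item[(a)] For every $\rho$ and $\gamma$, the exchange rate is finite if and only if at most one of $P_1,\dots,P_n$ is singular.
\item[(b)] If $\rho=\varpi$, then for every $\gamma$, and with an absolute constant $c_0'$,
\begin{equation}\label{eq:formula}
\kappa=\frac{1-\prod_j\sigma_j^2}{\sum_i(1-\sigma_i^2)\prod_{j\ne i}\sigma_j^2}
\qquad\text{and}\qquad
\kappa\le\K\le c_0'\Big(\frac{n\Lambda}p\Big)^2\kappa .
\end{equation}
\end{enumerate}
\end{theorem}

The criterion has a simple interpretation. A coordinator can draw the moves one at a time, each conditionally on the earlier ones. An independent agent has to condition on the other agents' current sub-states instead, and converting one kind of dependence into the other requires inverting their transition matrices. Nobody conditions on the agent who is drawn last, so that agent's matrix may be singular.

\begin{proof}
\emph{The formula.} Let $\rho=\varpi$, so that $d=\varpi$. Let $P_{-i}$ apply $P_j$ in each coordinate $j\ne i$, and let $|\cdot|$ denote the norm of $L^2(\varpi)$. Stationarity gives
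\[
[h]^2=|h|^2-|P_0h|^2,\qquad [h]_1^2=\sum_i\big(|P_{-i}h|^2-|P_0h|^2\big).
\]
Both forms are diagonal in the basis of tensor products of orthonormal eigenvectors of the operators $P_j^*P_j$. On a basis vector with eigenvalues $\lambda_j\in[\sigma_j^2,1]$, both vanish if all $\lambda_j=1$. Otherwise,
\[
\frac{[h]_1^2}{[h]^2}=\psi(\lambda):=\frac{\sum_i(1-\lambda_i)\prod_{j\ne i}\lambda_j}{1-\prod_j\lambda_j}.
\]
Put $a=\prod_{j\ge2}\lambda_j$ and $b=\sum_{i\ge2}(1-\lambda_i)\prod_{j\ge2,\,j\ne i}\lambda_j$. Then $\psi=((1-\lambda_1)a+\lambda_1b)/(1-\lambda_1a)$, and its derivative in $\lambda_1$ has the sign of $b-a(1-a)$. This is nonnegative because $b\ge a\sum_{i\ge2}(1-\lambda_i)\ge a(1-a)$. By symmetry, $\psi$ is nondecreasing in each coordinate. Hence $\kappa=1/\psi(\sigma_1^2,\dots,\sigma_n^2)$, which is finite exactly when $\sigma_2>0$.

\emph{Part (a).} For any $\rho$ and $\gamma$, the measures $d$ and $\varpi$ are positive on the finite set $\St$, so each is bounded by a multiple of the other. Whether $\kappa$ is finite therefore does not depend on $\rho$ or $\gamma$. Part (a) now follows from Theorem~\ref{thm:main}.

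\emph{The linear bound.} Let $\rho=\varpi$ and $\sigma_2>0$, and put $\omega=\prod_{j\ge2}\sigma_j^{-2}$. Each term of the denominator in \eqref{eq:formula} is at most $(1-\prod_j\sigma_j^2)/\omega$, so $\omega\le n\kappa$. We verify the hypothesis of Lemma~\ref{lem:reduction} with
\[
L=48\Lambda/p,\qquad A=16\omega,\qquad H=nL^2 .
\]
Fix $h$ and $\pi$, and take $u$ from Lemma~\ref{lem:dv}. If $Y>L$ somewhere on the support of $P_s$, then $\E_s\min\{Y,L\}\ge pL$ and $s$ is steep. So at a state that is not steep, $0\le Y\le L$ and $X=h-P_sh$. At a steep state, $X=0$ and $R_s\ge1$.

Draw $s\sim\varpi$ and $y\sim P_s$. The pairs $(s_j,y_j)$ are independent, and both $s_j$ and $y_j$ have law $\varpi_j$. Define the martingale differences
\begin{equation}\label{eq:mart}
\Delta_i=\E_s[h\,|\,y_i,\dots,y_n]-\E_s[h\,|\,y_{i+1},\dots,y_n].
\end{equation}
They satisfy $\sum_i\E_s\Delta_i^2=\Var_sh$ and $\E_s[\Delta_i|y_i]=\E_s[h|y_i]-P_sh$. Let $\widetilde\Delta_i$ be $\Delta_i$ clipped to $[-L,L]$, which equals $\Delta_i$ unless $s$ is steep. Put
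\[
G_i=\E_s[u(y)\,|\,y_i,\dots,y_n]\cdot\widetilde\Delta_i .
\]
By Jensen's inequality and Lemma~\ref{lem:dv}, $\|G_i-u(s)\widetilde\Delta_i\|\le L\sqrt{2J^\pi}$.

By Assumption~\ref{ass:decoupled}, $G_i$ depends only on $(s_1,\dots,s_i,y_i,\dots,y_n)$. With $(s_1,\dots,s_i,y_i)$ fixed, taking $\E_s[\,\cdot\,|y_i]$ applies $P_{i+1}\otimes\dots\otimes P_n$ to $G_i$ as a function of $(y_{i+1},\dots,y_n)$. The smallest singular value of this operator is at least $\omega^{-1/2}$. Hence $\|G_i\|\le\sqrt\omega\,\|\E_s[G_i|y_i]\|$, and so
\[
\|u(s)\widetilde\Delta_i\|\le\sqrt\omega\,\Big(\big\|u(s)\,\E_s[\widetilde\Delta_i|y_i]\big\|+2L\sqrt{2J^\pi}\Big).
\]
Square and sum over $i$. The left side sums to at least $v$. The function $\E_s[\widetilde\Delta_i|y_i]$ equals $X_i$ at states that are not steep. It is at most $L$ in modulus at the steep states, whose $\mu^\pi$-mass is at most $r$. Therefore
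\[
v\le2\omega\big(v_1+nL^2r+8nL^2J^\pi\big)\le A\big(v_1+Hr+H^2J^\pi\big).
\]
Lemma~\ref{lem:reduction} gives $\K\le128\,\omega nL^2\le128\cdot48^2\,(n\Lambda/p)^2\kappa$. The bound $\K\ge\kappa$ is part of Theorem~\ref{thm:main}.
\end{proof}

\section{The Stag-Hare Game}\label{sec:stag}

Let two hunters walk on a rectangular grid with at least two cells. Each has the uncontrolled matrix $P=\beta I+(1-\beta)Q$, where $Q$ moves to a uniformly chosen adjacent cell. The experiments in \cite{nakhleh2024} use a $5\times5$ grid with $\beta=0.9$ and $\gamma=0.95$. The statements below cover all state costs, and hence all placements and values of hares and stags.

\begin{corollary}\label{cor:stag}
\begin{enumerate}
\item[(a)] Let $\beta=0.9$ and $\gamma\ge0.95$. There is an absolute constant $K$ such that $V^\otimes(s)\le V_K^*(s)$ for every grid, every state cost and every joint state $s$.
\item[(b)] Let $\rho=\varpi$ and $1/2<\beta\le0.9$. Then $\kappa=\frac12\big(1+(2\beta-1)^{-2}\big)$ and $\K=\Theta\big((2\beta-1)^{-2}\big)$, uniformly in the grid and in $\gamma$. For $\beta=0.9$, this gives $\kappa=41/32$.
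\item[(c)] For $\beta=1/2$, the exchange rate is infinite on every grid.
\end{enumerate}
\end{corollary}

\begin{proof}
In all cases $p\ge1/1600$. The walk $Q$ is reversible and the grid is bipartite, so the spectrum of $Q$ lies in $[-1,1]$ and contains $-1$. Thus $\sigma_1=\sigma_2=2\beta-1$, and Theorem~\ref{thm:decoupled} gives (b) and (c).

For (a), we show that $\kappa\le2.2$ for every $\rho$. With the notation \eqref{eq:mart},
\[
[h]^2=\|\Delta_1\|^2+\|\Delta_2\|^2,\qquad [h]_1^2=\|\E_s[\Delta_1|y_1]\|^2+\|\Delta_2\|^2 .
\]
Fix $s_1$ and $y_1$. Then $\Delta_1=f(y_2)$ for a function $f$ that does not depend on $s_2$, and $\E_s[\Delta_1|y_1]=Pf(s_2)$. Let $w(s_2)=d(s_1,s_2)$, and let $|\cdot|_w$ be the norm of $L^2(w)$. In the inequality $d\ge\gamma\,dP_0$, keep only the transitions in which hunter $1$ stays. This gives $w\ge0.9\gamma\,wP$, so $wP\le1.17w$ and $wQ\le2.7w$. By Jensen's inequality, $|Qf|_w^2\le wQf^2\le2.7|f|_w^2$. Hence $|Pf|_w\ge(0.9-0.1\sqrt{2.7})|f|_w\ge0.735|f|_w$, and
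\[
wPf^2\le1.17\,|f|_w^2\le2.2\,|Pf|_w^2 .
\]
Multiplying by $P(s_1,y_1)$ and summing over $s_1$ and $y_1$ gives $\kappa\le2.2$. By Theorem~\ref{thm:main}, one absolute constant is sufficient for all grids and all $\rho$. Let $\rho$ tend to the point mass at $s$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Cheaper control effort can replace correlation, for all state costs at once, exactly when a variance inequality for the uncontrolled dynamics holds with a finite constant $\kappa$. For a fixed number of agents, the worst-case exchange rate is $\max\{B\kappa,\sqrt B\,\kappa^{3/2}\}$ up to a factor of order $\ln(e/p)$, and an explicit iteration over product policies achieves the upper bound. For decoupled dynamics, the condition is that at most one agent has a singular transition matrix. Our absolute constants are large, so the results describe how the exchange rate scales and do not give a useful numerical value for the Stag-Hare game. That value, the need for the logarithm, and the best dependence on $n$ remain open.

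\end{document}
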